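# The Price of Switching in Fixed-time Zero-Gradient-Sum Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Settling-time estimates for fixed-time Zero-Gradient-Sum (ZGS) algorithms are usually extended to switching networks by substituting the worst graph. This article shows that the true settling times do not behave in this way. Let $T$ be the largest worst-case settling time among finitely many connected undirected graphs on at most $N$ agents, and let each graph stay active for at least $(1-\varepsilon)T$. For the protocol with exponents $1\pm\mu$ and quadratic costs with identity Hessians, the largest factor by which switching can multiply $T$ is $1+\mu\ln N/\ln(2/\varepsilon)$, up to absolute constants. The upper bound holds for all strongly convex quadratic costs once $N$ is multiplied by the dimension and the condition number. The lower bound alternates between two isomorphic unweighted graphs of maximum degree three. The same construction forces a factor of order at least $\ln N$ for every continuous, odd, strictly increasing element-wise coupling with the fixed-time property. The construction is asymptotic, and a separate example exhibits the slowdown with 17 agents.

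**Keywords:** Multi-agent system, convex optimization, fixed-time stability, switching topology, lower bounds.

## 1. INTRODUCTION

In energy dispatch, formation control and distributed estimation, a network often has to solve an optimization problem before a deadline while its links fail and recover. A designer may be able to certify the deadline for each topology separately. It is then important to know what these certificates imply when the topology changes during a run.

The ZGS algorithms of Lu and Tang (2012) turn consensus protocols into optimization methods, and the protocols fall into three classes. Linear protocols converge exponentially, and under switching the guaranteed rate is that of the worst graph (Olfati-Saber and Murray (2004)). Protocols with one fractional power converge in finite time, also under switching (Wang and Xiao (2010)). Protocols with two powers converge in fixed time, that is, within a time independent of the initial state (Parsegov et al. (2013)).

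Wu and Li (2020) combine the two-power protocol with the ZGS method and obtain fixed-time convergence for quadratic costs. Their switching theorem repeats their fixed-topology estimate, with the algebraic connectivities replaced by their minima. Other fixed-time results for switching networks include Aldana-López et al. (2020), Garg et al. (2020) and De Villeros et al. (2024). These are upper estimates, and they leave open whether switching is actually slower than the slowest graph. For linear Markov chains, Saloff-Coste and Zúñiga (2007) give spectral upper bounds under time variation, and Ding and Peres (2013) show that mixing times are sensitive to static changes of the weights. To our knowledge, the true fixed and switched settling times of a fixed-time protocol have not been compared.

This paper determines the order of their largest ratio, which we call the price of switching. There are three contributions.

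1. For the two-power protocol with quadratic costs, we bound the switched settling time by the true fixed-topology time multiplied by a logarithmic factor. A version for non-quadratic costs with bounded Hessians follows.
2. For identity Hessians, this bound is sharp simultaneously in the number of agents, the exponent and the dwell time. In particular, a dwell time equal to the fixed-topology settling time makes switching harmless, while 99% of that time still allows a slowdown of order $\ln N$.
3. A logarithmic lower bound holds for every fixed-time coupling in the sense of Section 2, so redesigning the coupling function within this class cannot remove the loss.

Section 2 fixes the notation and recalls two standard tools. Section 3 contains the bounds and their proofs. Section 4 gives a small example, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Notations and Graph Theory

All graphs are undirected and connected, with $N\ge2$ nodes and weights $a_{ij}=a_{ji}\ge0$. A graph is unweighted if $a_{ij}\in\{0,1\}$. The Euclidean norm is denoted by $\|\cdot\|$.

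A *fixed-time coupling* is a continuous, odd, strictly increasing function $\phi:\mathbf R\to\mathbf R$ with
$$\Gamma=\int_0^\infty\frac{dz}{\phi(z)}<\infty .$$
The last condition says exactly that $\dot z=-\phi(z)$ is fixed-time stable. The main example is
$$\phi(z)=\operatorname{sgn}(z)\big(\alpha_1|z|^{1-\mu}+\alpha_2|z|^{1+\mu}\big),\qquad 0<\mu<1, \tag{1}$$
where $\mu=q/p$ in Wu and Li (2020). Rescaling state and time does not change ratios of settling times, so we take $\alpha_1=\alpha_2=1$ until Section 4.

Let $\Phi(z)=\int_0^z\phi$. For $x=(x_1,\dots,x_N)$ with $x_i\in\mathbf R^n$, define
$$E(x)=\sum_{i<j}a_{ij}\sum_{k=1}^n\Phi(x_{ik}-x_{jk}),\qquad F_i(x)=\sum_ja_{ij}\phi(x_i-x_j),\qquad D(x)=x^TF(x),$$
where $\phi$ acts element-wise. Then $E$ is convex and $F=\nabla E$. The function $D$ is obtained from $E$ by replacing $\Phi(z)$ with $z\phi(z)$, so $D\ge E$.

### 2.2 Convex Analysis and Stability Theory

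For symmetric positive definite matrices $A_i$, the system
$$A_i\dot x_i=-F_i(x) \tag{2}$$
is the gradient flow of $E$ for the norm $\|x\|_A^2=\sum_ix_i^TA_ix_i$. Its forward solutions exist and are unique, and $\dot E=-\|\dot x\|_A^2$. The following facts are standard; see Brézis (1973) for the general theory.

**Lemma 1.** Let $n=1$ and let $\mathcal W$ be a set of nodes. Suppose that locally Lipschitz curves $x,y$ satisfy
$$A_i\dot x_i+F_i(x)\le0\le A_i\dot y_i+F_i(y),\qquad i\in\mathcal W,$$
for almost all $t$. If $x\le y$ initially on $\mathcal W$, and at all times on the neighbors of $\mathcal W$ outside $\mathcal W$, then $x\le y$ on $\mathcal W$ at all times.

*Proof.* Let $d_i=\max\{x_i-y_i,0\}$. Summing over the edges that meet $\mathcal W$ gives
$$\frac12\frac d{dt}\sum_{i\in\mathcal W}A_id_i^2\le-\sum a_{ij}(d_i-d_j)\big(\phi(x_i-x_j)-\phi(y_i-y_j)\big)\le0 .\qquad\blacksquare$$

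We call $x$ a subsolution and $y$ a supersolution. Comparison with constants shows that $\max_ix_i$ is nonincreasing and $\min_ix_i$ is nondecreasing along (2).

**Lemma 2.** Let $n=1$ and $A_i=1$. Let $x$ solve (2) on a fixed graph, possibly with one node held at zero. For every $C^1$ curve $g$ that vanishes at the held node,
$$\frac12\frac d{dt}\|x-g\|^2\le E(g)-E(x)-(x-g)^T\dot g . \tag{3}$$
Moreover, $E(x(t))\le\|x(0)\|^2/(2t)$.

*Proof.* Convexity gives $(g-x)^TF(x)\le E(g)-E(x)$, which is (3). For the second claim, take $g=0$ and use that $E(x(t))$ is nonincreasing. ∎

## 3. MAIN RESULTS

Consider agents that seek the minimizer $x^*$ of $\sum_if_i$ by the ZGS algorithm
$$\dot x_i=-\big(\nabla^2f_i(x_i)\big)^{-1}\sum_{j}a_{ij}(t)\,\phi(x_i-x_j),\qquad x_i(0)=\arg\min f_i . \tag{4}$$
The graph switches within a finite family $\mathcal F$ on a common node set, finitely often in each bounded interval. Except in Corollary 1, we make the following assumption.

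**Assumption 1.** The costs are $f_i(x)=\frac12(x-b_i)^TA_i(x-b_i)$ with $A_i=A_i^T>0$. We write $\kappa=\max_i\lambda_{\max}(A_i)/\min_i\lambda_{\min}(A_i)$.

Then (4) is the system (2) with the arbitrary initial state $b$. The sum $\sum_iA_ix_i$ is conserved, so the seminorm
$$r(x)=\min_{c\in\mathbf R^n}\|x-\mathbf 1_N\otimes c\|_A$$
is the distance from the optimum along each trajectory. It satisfies
$$r\dot r=-D(x). \tag{5}$$

**Definition 1.** Fix $\phi$ and the Hessians $A_i$. Let $T(\mathcal G)$ be the supremum over $b$ of the settling time on the fixed graph $\mathcal G$, and let $T_{\rm fix}=\max_{\mathcal G\in\mathcal F}T(\mathcal G)$. Let $T_{\rm sw}(\tau)$ be the supremum of the settling time over $b$ and over all switching signals whose intervals of constancy have length at least $\tau$.

The case $\tau=0$ is arbitrary switching, and $T_{\rm sw}(\tau)=T_{\rm fix}$ for $\tau\ge T_{\rm fix}$. Our first result covers all shorter dwell times.

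**Theorem 1.** Suppose that Assumption 1 holds and $\phi$ is given by (1). Then $T_{\rm fix}<\infty$, and for $0<\varepsilon\le1$,
$$T_{\rm sw}\big((1-\varepsilon)T_{\rm fix}\big)\le\Big(32+25\,\frac{\mu\ln(\kappa nN)}{\ln(2/\varepsilon)}\Big)T_{\rm fix}.$$

**Proof 1.** By rescaling time, assume $\kappa^{-1}I_n\le A_i\le I_n$. Put $r_-=(2\kappa)^{-1/2}$ and $r_+=(nN^3)^{1/2}$.

*Step 1: A quadratic bound improves itself.* Suppose that a graph satisfies $D\ge\gamma r^2$ at all states. We claim that
$$D\ge\omega(r):=\gamma r^2\max\Big\{1,\ \frac12\Big(\frac{r_-}r\Big)^\mu,\ \frac18\Big(\frac r{r_+}\Big)^\mu\Big\}. \tag{6}$$

For the second term, let $s=r(x)/r_-$. All coordinate differences $z$ of the state $x/s$ satisfy $|z|\le1$, and hence $|z|^{2-\mu}\ge\frac12z\phi(z)$. Thus
$$D(x)\ge\tfrac12s^{2-\mu}D(x/s)\ge\tfrac\gamma2s^{-\mu}r(x)^2 .$$

For the third term, let $s=r(x)/r_+$. In each coordinate, sort the $N$ values and shrink to zero every consecutive gap smaller than $s$, keeping the other gaps. Call the resulting state $y$. Its differences are no larger in modulus than those of $x$, and each is zero or at least $s$ in modulus. Each coordinate of $x-y$ has range at most $Ns$, so $r(x-y)\le sr_+/2$ and $r(y)\ge r(x)/2$. Therefore
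$$D(x)\ge D(y)\ge\tfrac12s^{2+\mu}D(y/s)\ge\tfrac\gamma8s^\mu r(x)^2 .$$
This proves (6).

Since $z\phi(z)\ge2z^2$, every connected graph admits some $\gamma>0$. Then (5) and (6) show that $T:=T_{\rm fix}$ is finite.

*Step 2: Consequences of the fixed-topology deadline.* For (1) we have $(2-\mu)E\le D\le(2+\mu)E$. On a fixed graph, the Cauchy–Schwarz inequality gives $D\le r\|\dot x\|_A$, so $\dot E\le-D^2/r^2$. While $r>0$, it follows that
$$\frac d{dt}\ln\frac E{r^{2-\mu}}\le\frac D{r^2}\Big(2-\mu-\frac DE\Big)\le0 . \tag{7}$$

Let $U=r^\mu$. Since $-\dot U=\mu D/r^{2-\mu}$ and $E\le D\le3E$, the speed $|\dot U|$ never exceeds three times any of its earlier values. Also $U(T)=0$. Hence, whenever $U(t)>0$,
$$U(t)\le3(T-t)\,|\dot U(s)|,\qquad 0\le s\le t .$$
Taking $s=t=0$, and separately integrating over $s\in[0,t]$, we obtain
$$D(x)\ge\frac{r(x)^2}{3\mu T},\qquad U(t)\le\frac{3(T-t)}t\,U(0)\quad(0<t\le T). \tag{8}$$
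Both inequalities hold for every state and every graph in $\mathcal F$.

*Step 3: Switching.* Put $U_\pm=r_\pm^\mu$. By (5), (6) and (8), every switched trajectory satisfies
$$\dot U\le-\frac1{3T}\max\Big\{U,\ \frac{U_-}2,\ \frac{U^2}{8U_+}\Big\}$$
until it settles. It spends at most $24T$ above $U_+$ and at most $6T$ in $(0,U_-)$. Since $\ln(U_+/U_-)\le2\mu\ln(\kappa nN)$, we get
$$T_{\rm sw}(0)\le\big(30+6\mu\ln(\kappa nN)\big)T . \tag{9}$$
This proves the theorem for $\varepsilon\ge1/32$, because $6\ln64<25$.

Now let $\varepsilon<1/32$. Each interval of length $2T$ contains an interval of length $(1-\varepsilon)T$ without a switch. On that interval, (8) multiplies $U$ by at most $3\varepsilon/(1-\varepsilon)\le\sqrt{\varepsilon/2}$. The time spent in $[U_-,U_+]$ is therefore at most
$$2T\Big(1+\frac{4\mu\ln(\kappa nN)}{\ln(2/\varepsilon)}\Big).$$
Adding $30T$ completes the proof. ∎

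**Remark 1.** Inequality (7) adapts the monotonicity of the Rayleigh quotient for homogeneous flows (Berryman and Holland (1980); Bungert and Burger (2020)). That monotonicity also shows that switching costs nothing for the single-power protocol $\alpha_2=0$. Let $\lambda$ be the minimum of $D/r^{2-\mu}$ over states and graphs. Every switched trajectory settles by time $r(x(0))^\mu/(\mu\lambda)$. A minimizing state on a minimizing fixed graph attains this time, since its quotient can neither increase nor fall below $\lambda$.

**Corollary 1.** Let the $f_i$ be twice continuously differentiable and strongly convex, with $\nabla^2f_i\le\Theta I_n$. Let $\phi$ be given by (1), and compute $T_{\rm fix}$ for identity Hessians. Under arbitrary switching, (4) settles by time $\Theta\,(30+6\mu\ln(nN))\,T_{\rm fix}$.

*Proof.* We use the function
$$V=\sum_i\big(f_i(x^*)-f_i(x_i)-\nabla f_i(x_i)^T(x^*-x_i)\big)$$
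of Lu and Tang (2012). It vanishes only at the optimum, and $\dot V=-D$. Because $\sum_i\nabla f_i(x_i)=0$, replacing $x^*$ by the average state does not decrease $V$. Thus $V\le\Theta r^2/2$, where $r$ is taken with $A_i=I_n$. As $\omega$ is increasing, $\rho=\sqrt{2V/\Theta}$ satisfies $\Theta\rho\dot\rho\le-\omega(\rho)$. Now integrate as for (9). ∎

We turn to the lower bound. It uses parts of a graph on which explicit supersolutions are available.

A *branch* of an unweighted graph consists of disjoint layers $\mathcal S_1,\dots,\mathcal S_d$ attached to a base node $\mathcal S_0=\{o\}$. Every edge meeting the branch joins consecutive layers. All nodes of $\mathcal S_j$ have the same positive number of neighbors in $\mathcal S_{j-1}$, and the same number in $\mathcal S_{j+1}$. Step $j$ consists of the $c_j$ edges between $\mathcal S_{j-1}$ and $\mathcal S_j$, and its *load* is
$$\beta_j=\big(|\mathcal S_j|+\dots+|\mathcal S_d|\big)/c_j .$$
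For $u\ge0$, define the continuous increasing function $v(u)$ by
$$\sum_{j=1}^d\phi^{-1}\big(\beta_jv(u)\big)=u .$$

**Lemma 3.** Let $n=1$ and $A_i=1$, and suppose that $|x_o(t)|\le\eta$ for all $t\ge0$.

(i) On the branch, $|x_i(t)|\le\eta$ for $t\ge\Gamma\sum_j\beta_j$.

(ii) If $|x_i(0)|\le B$ on the branch and $0<2\eta\le B$, then $|x_i(t)|\le2\eta$ there for $t\ge3\int_\eta^Bdu/v(u)$.

*Proof.* Let $\Psi(u)$ equal $0$ at $o$ and $\sum_{k\le j}\phi^{-1}(\beta_kv(u))$ on $\mathcal S_j$. For $i\in\mathcal S_j$,
$$F_i(\Psi(u))=\frac{c_j\beta_j-c_{j+1}\beta_{j+1}}{|\mathcal S_j|}\,v(u)=v(u),$$
where the second term is absent for $j=d$. On the branch, each entry of $\Psi(u)$ is nondecreasing, 1-Lipschitz in $u$, at most $u$, and unbounded as $u\to\infty$. Hence $\eta+\Psi(u(t))$ is a supersolution when $\dot u=-v(u)$. The time for $u$ to reach zero is at most
$$\int_0^\infty\frac{du}{v(u)}=\sum_j\int_0^\infty\frac{d\,\phi^{-1}(\beta_jv)}v=\Gamma\sum_j\beta_j .$$
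Starting from a large $u$ and applying Lemma 1 to $x$ and $-x$ gives (i).

For (ii), first use the supersolution $\eta+B+\Psi(B)-v(B)t$ until time
$$B/v(B)\le2\int_\eta^B\frac{du}{v(u)} .$$
Then continue with $\eta+\Psi(u(t))$ from $u=B$. ∎

The next theorem shows that almost the whole fixed-topology settling time can be spent again after each of $J$ switches, with $J$ of order $\ln N$.

**Theorem 2.** Let $\phi$ be any fixed-time coupling and let $A_i=I_n$. Given $0<\varepsilon\le1/2$, put $\delta=\varepsilon/30$. Choose $Z\ge1$ and a power of two $R$ such that
$$\int_{1/Z}^Z\frac{dz}{\phi(z)}\ge(1-\delta)\Gamma,\qquad R\ge\max\{16Z^2,\ 1/\delta,\ \Gamma\phi(8Z)\}. \tag{10}$$
For every odd $J\ge1$, there are graphs $\mathcal G_0,\mathcal G_1$ on the same $N\le R^{57J}$ nodes, and local minimizers $b$, with the following properties.

(a) The graphs are isomorphic, connected and unweighted. They have maximum degree three and differ in $4J$ edges. Their common settling time $T=T(\mathcal G_0)=T(\mathcal G_1)$ is finite.

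(b) If the network runs $\mathcal G_1,\mathcal G_0,\mathcal G_1,\dots$ for any durations $\tau_1,\dots,\tau_J\in[\varepsilon T,(1-\varepsilon)T]$, then it has not settled at time $\tau_1+\dots+\tau_J$.

The idea is that $w$ parallel paths of length $Lw$ carry the flow $w\phi(u/(Lw))$ under a total difference $u$. The worst-case time to drain a large group of agents through them does not depend on $w$, but the amplitude at which this time is spent is proportional to $w$. On a fixed graph, groups with different $w$ drain simultaneously. Switching passes the remaining disagreement from each group to the next, as in a bucket-brigade circuit (Sangster and Teer (1969)), so that the draining times add up.

**Proof 2.** The coordinates decouple, so let $n=1$.

*Step 1: The graphs.* Put
$$\Lambda=R^{J+3},\quad L=\Lambda^8,\quad M=2\Lambda^{12}-2,\quad h=\Lambda/8,\quad T_0=ML\Gamma .$$
We use three kinds of parts.

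- The *core* is a complete binary tree with $2\Lambda^{14}-1$ nodes.
- A *tank* is a complete binary tree with $M/2$ nodes.
- A *pipe* of width $w$, a power of two, has layers of sizes $1,2,4,\dots,w$, then $\ell=Lw$ further layers of size $w$, then layers of sizes $w/2,\dots,2,1,1$.

In a pipe, consecutive layers of equal size are joined by a perfect matching, and the others as in a binary tree. The $\ell$ steps between layers of size $w$ are called *straight*. The last node is the *outlet*.

Take $2J$ tanks and $2J$ pipes, indexed modulo $2J$. For $1\le k\le J$, pipes $k$ and $k+J$ have width $R^{J+1-k}$. Join the first nodes of pipes $1,\dots,J$ to distinct leaves in the left half of the core, and those of pipes $J+1,\dots,2J$ to the mirror-image leaves. To obtain $\mathcal G_\sigma$, join the outlet of each pipe $k\equiv\sigma\pmod2$ to the roots of tanks $k-1$ and $k$.

Each tank is attached exactly once, so both graphs are connected and have maximum degree three. They differ in $4J$ edges. Since $J$ is odd, reflecting the core and shifting all indices by $J$ is an isomorphism between them. Each graph consists of the core and $2J$ branches, and each branch is a pipe with either two tanks or none.

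Since $R\le w\le\Lambda/R^3$ and $\Lambda\ge16^{J+3}$, the following counts hold.

- Each pipe has at most $\Lambda^{10}\le M/\Lambda^2$ nodes.
- The core has at least $\Lambda^2M$ nodes, and at most $2JM\le\Lambda M/4$ nodes lie outside it. Also $N\le3\Lambda^{14}\le\min\{2\Lambda^2M,R^{57J}\}$.
- The core has diameter $28\log_2\Lambda\le h$. A branch has at most $14\log_2\Lambda\le h/2$ steps that are not straight.
- A straight step has load at most $(1+\delta)M/w$, and any other step has load at most $2M$. Thus $\Gamma\sum_j\beta_j\le(1+2\delta)T_0$.

*Step 2: Edge differences become small quickly.* Consider the flow on either graph, or on one branch with its base held at zero. Suppose that $\|x(0)\|_\infty\le B$, and put
$$\zeta=\frac B{\Lambda^2},\qquad s(B)=M\Lambda^7\int_{\zeta/4}^{\zeta/2}\frac{dz}{\phi(z)}\le\frac{T_0}\Lambda .$$
The integral is at least $\zeta/(4\phi(\zeta/2))$, so $s(B)\ge NB^2/(\zeta\phi(\zeta/2))$. For $t\ge s(B)$, Lemma 2 gives $E\le\frac\zeta2\phi(\zeta/2)\le\Phi(\zeta)$. Hence
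$$|x_i(t)-x_j(t)|\le B/\Lambda^2\quad\text{on every edge, for all }t\ge s(B). \tag{11}$$

*Step 3: Each fixed graph satisfies $T\le(1+28\delta)T_0$.* Translate the state so that its average is zero, and put $B_m=L\Lambda^m$ for $m\in\mathbf Z$. Suppose that $\|x\|_\infty\le B_{m+1}$ at some time.

After a further time $s(B_{m+1})$, (11) shows that the values in the core differ by at most $hB_{m+1}/\Lambda^2=B_m/8$. Since the total sum is zero, their average has modulus at most $B_{m+1}/(4\Lambda)=B_m/4$. From then on, the core stays in $[-B_m/2,B_m/2]$.

Apply Lemma 3 to every branch with $\eta=B_m/2$. It gives $\|x\|_\infty\le B_m$ after an additional time $t_m$. For $m=0$, part (i) gives $t_0\le(1+2\delta)T_0$.

For $m\ne0$ we use part (ii). In the equation defining $v(u)$, either the straight steps or the other steps contribute at least $u/2$. Consequently,
$$\frac1{v(u)}\le\frac{2M/w}{\phi(u/(2\ell))}+\frac{2M}{\phi(u/(2h))} .$$
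Integrating from $B_m/2$ to $B_{m+1}$ and using $R\le w\le\Lambda/R^3$, we obtain a bound common to all branches:
$$t_m\le12ML\int_{R\Lambda^{m-1}}^{\Lambda^{m+1}/R}\frac{dz}{\phi(z)}+12Mh\int_{B_m/(4h)}^{B_{m+1}/(2h)}\frac{dz}{\phi(z)} .$$
Each of these two families of intervals covers any point at most twice. For $m\ne0$, the first interval is disjoint from $[1/Z,Z]$. By (10),
$$\sum_{m\ne0}t_m\le24\delta T_0+24Mh\Gamma\le25\delta T_0 .$$

The intervals defining $s(B_m)$ are disjoint, so $\sum_ms(B_m)\le T_0/\Lambda\le\delta T_0$. Every initial state is bounded by some $B_m$. Summing over all lower levels proves the claim and completes (a).

*Step 4: One transfer.* Consider a branch of width $w$ with two tanks, and let $B=8Z\ell$. Suppose that initially $x\ge0$ everywhere and $x\ge B$ on one of these tanks. We claim that, while the graph stays fixed,
$$x(t)\ge B/R\ \text{ on both tanks, for }\ T_0/\Lambda\le t\le(1-\delta)T_0 . \tag{12}$$

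Let $y$ solve (2) on this branch with the base held at zero, starting from $B$ on the given tank and from $0$ elsewhere. Lemma 1 gives $0\le y\le B$ and $y\le x$. In the rest of this step, norms and energies refer to the branch.

Let the vector $e$ equal $0$ before the straight steps, rise by $1/\ell$ across each of them, and equal $1$ after them. Then
$$M\le\|e\|^2\le\sum_ie_i\le(1+\Lambda^{-2})M,\qquad E(ue)=\mathcal E(u):=w\ell\,\Phi(u/\ell).$$
Put $Y=e^Ty/\|e\|^2$, which lies in $[0,2B]$, and put $s=T_0/\Lambda$.

First we bound $Y(s)$ from below. Integrate (3) with $g=Be$, and use
$$\|y(0)\|^2=Be^Ty(0)=MB^2/2,\qquad \mathcal E(B)\le Bw\phi(8Z).$$
With (10), this yields
$$e^Ty(s)\ge\frac{MB}4-sw\phi(8Z)\ge\frac{MB}4-\frac{M\ell R}\Lambda\ge\frac{3MB}{16}.$$
Hence $Y(s)\ge B/8=Z\ell$.

Next let $t\ge s$. By (11), $y\le B/(8\Lambda)$ where $e=0$, and the values of $y$ where $e=1$ differ by at most $B/(8\Lambda)$. The pipe has at most $M/\Lambda^2$ nodes, so $Y$ is within $B/\Lambda^2$ of the average of $y$ over the two tanks. Let $P$ be the average of $y$ on the last layer of the straight part minus its average on the first. It follows that
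$$|y_i-Y|\le\frac B{4\Lambda}\ \text{ where }e_i=1,\qquad|P-Y|\le\frac B{2\Lambda},\qquad\|y-Ye\|^2\le\frac{MB^2}\Lambda . \tag{13}$$
For the last bound, we use $|y_i-Ye_i|\le2B$ on the pipe.

We compare $Y$ with the solution of
$$\|e\|^2\dot u=-\mathcal E'(u),\qquad u(s)=Y(s).$$
The variable $z=u/\ell$ obeys $\dot z=-\phi(z)/(L\|e\|^2)$ and starts at or above $Z$. By (10), $u\ge\ell/Z$ on $[s,(1-\delta)T_0]$.

Jensen's inequality over the straight edges gives $E(y)\ge\mathcal E(P)$. Applying (3) with $g=ue$, and then the convexity of $\mathcal E$, we find
$$\begin{aligned}\frac12\frac d{dt}\|y-ue\|^2&\le\mathcal E(u)-\mathcal E(P)+\mathcal E'(u)(Y-u)\\&\le\mathcal E'(u)(Y-P)\le\|e\|^2|\dot u|\,\frac B{2\Lambda}.\end{aligned}$$
The total variation of $u$ is at most $2B$. Together with (13), this gives $\|y-ue\|^2\le3\|e\|^2B^2/\Lambda$, and so $|Y-u|\le B\sqrt{3/\Lambda}$.

Finally, $\ell/Z=B/(8Z^2)\ge2B/R$ and $\Lambda\ge R^4$. Every tank node therefore satisfies
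$$y_i\ge\frac{2B}R-B\sqrt{\frac3\Lambda}-\frac B{4\Lambda}\ge\frac BR ,$$
which proves (12).

*Step 5: Chaining the transfers.* Let $b_i=B^*:=8ZLR^J$ on tank $0$, and let $b_i=0$ elsewhere. The state stays nonnegative, and the optimum satisfies
$$x^*=\frac{B^*M}{2N}\le\frac{B^*}{\Lambda^2}<\frac{B^*}{R^J}.$$

Applying (12) to pipe $1$ in $\mathcal G_1$ shows that $T\ge(1-\delta)T_0$. Combined with Step 3 and $\varepsilon=30\delta$, this gives
$$[\varepsilon T,(1-\varepsilon)T]\subseteq[T_0/\Lambda,(1-\delta)T_0].$$

During the $k$th interval, pipe $k$ is joined to tanks $k-1$ and $k$, and its value of $8Z\ell$ is $B^*/R^{k-1}$. By induction and (12), all values in tank $k$ are at least $B^*/R^k$ at the end of this interval. For $k=J$ they still exceed $x^*$, which proves (b). ∎

The two theorems determine the price of switching.

**Corollary 2.** Let $\phi$ be given by (1) and let $A_i=I_n$. Let $\Pi$ be the supremum of $T_{\rm sw}((1-\varepsilon)T_{\rm fix})/T_{\rm fix}$ over all finite families of graphs on at most $N$ agents. There is an absolute constant $c>0$ such that, for all $N\ge2$, $0<\mu<1$ and $0<\varepsilon\le1$,
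$$c\Big(1+\frac{\mu\ln N}{\ln(2/\varepsilon)}\Big)\le\Pi\le32\Big(1+\frac{\mu\ln N}{\ln(2/\varepsilon)}\Big).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, put $X=\mu\ln N/\ln(2/\varepsilon)$ and first let $\varepsilon\le1/2$.

A primitive of $1/\phi$ is $\mu^{-1}\arctan z^\mu$. Thus $\Gamma=\pi/(2\mu)$, and $Z=(60/\varepsilon)^{1/\mu}$ satisfies the first condition in (10). Since $1/\mu\le Z$, we have $\Gamma\phi(8Z)\le202Z^3$. We can therefore choose
$$R\le Z^5\le(2/\varepsilon)^{20/\mu}.$$
Theorem 2 gives $\Pi\ge J/2$ for every odd $J\le X/1140$. Together with $\Pi\ge1$, this proves the bound. For $\varepsilon>1/2$, use the examples for $\varepsilon=1/2$, which changes $X$ by a factor of at most two. ∎

**Corollary 3.** Let $\phi$ be any fixed-time coupling and let $A_i=I_n$. The supremum of $T_{\rm sw}(0)/T_{\rm fix}$ over families on at most $N$ agents is at least $c_\phi\ln N$, with $c_\phi>0$. If, for some $a,\nu>0$,
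$$\phi(z)\ge a\max\{z^{1-\nu},z^{1+\nu}\}\quad\text{for all }z>0,$$
then it is also at most $C_\phi\ln N$.

*Proof.* The lower bound is Theorem 2 with $\varepsilon=1/2$.

For the upper bound, let $n=1$ and $z=r/N^{3/2}$. Some gap between consecutive values of $x$ is at least $z$. Hence $\dot z\le-\chi\phi(z)/N^3$, where $\chi$ is the least weight of a cut in the family. In particular, $T=T_{\rm fix}$ is finite.

On a fixed graph,
$$r(x(0))\le\int_0^T\|\dot x\|\,dt\le\sqrt{T\,E(x(0))},$$
so $D\ge r^2/T$ at all states. This gives $\dot z\le-z/T$ under switching. Applied to indicator vectors, it also gives $\chi\ge1/(2\phi(1)T)$.

Use $\dot z\le-z/T$ on $[N^{-3/\nu},N^{3/\nu}]$ and the cut inequality elsewhere. The result is
$$T_{\rm sw}(0)\le\frac T\nu\Big(6\ln N+\frac{4\phi(1)}a\Big).\qquad\blacksquare$$

**Remark 2.** The two graphs in Theorem 2 have the same Laplacian spectrum, and indeed agree in every graph invariant. Consider any estimate that is extended to switching networks by taking the worst values of such invariants, as in Theorem 2 of Wu and Li (2020). If it is valid, it must overestimate the fixed-topology time of these graphs by a factor of at least $(1-\varepsilon)J$, which is of order $\ln N$. The same holds for any estimate obtained from a common Lyapunov function that is valid under arbitrary switching.

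## 4. EXAMPLE

The graphs in Theorem 2 are extremely large, and we have not optimized their size. This section shows analytically that the slowdown also occurs in a small weighted network with unequal curvatures.

We use the parameters $\alpha_1=\alpha_2=2$ and $\mu=2/3$ from the simulation of Wu and Li (2020). Then $1/\phi$ has the primitive $\frac34\arctan z^{2/3}$, and $\Gamma=3\pi/8\approx1.18$.

Take 17 scalar agents $-8,\dots,8$, with $A_{\pm8}=1$ and $A_i=\theta\le1$ otherwise. Let $\mathcal G_a$ be the path with all weights equal to 8. To obtain $\mathcal G_b$, delete its two end edges and join agents $\pm8$ to agent $0$ with weight 1. In each graph, the end agents are connected by $2\ell$ edges of weight $\ell$, where $\ell=8$ and $\ell=1$, respectively.

For a fixed graph, put $u=|x_8-x_{-8}|/2$. Jensen's inequality gives $D\ge2\ell u\phi(u/\ell)$. Connectivity gives $r^2\le2u^2+C\theta D$, with $C$ independent of $\theta$. Hence $\omega_\theta(\rho)=\inf\{D(x):r(x)=\rho\}$ satisfies
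$$\liminf_{\theta\to0}\omega_\theta(\sqrt2\,u)\ge2\ell u\phi(u/\ell).$$
Inequality (6) for identity Hessians bounds $\rho/\omega_\theta(\rho)$ by an integrable function independent of $\theta$. By (5) and the reverse Fatou lemma, both graphs satisfy
$$\limsup_{\theta\to0}T(\mathcal G)\le\limsup_{\theta\to0}\int_0^\infty\frac{\rho\,d\rho}{\omega_\theta(\rho)}\le\int_0^\infty\frac{du}{\ell\phi(u/\ell)}=\Gamma .$$

Now start on $\mathcal G_a$ from $x_i=u_0i/8$. By symmetry, $x_0$ remains zero. If $\dot u=-8\phi(u/8)$ and $u(0)=u_0$, then $u(t)i/8$ is a subsolution on the agents $i>0$. Switch to $\mathcal G_b$ when $u=\sqrt8$. At that moment $x_8\ge\sqrt8$, and afterwards $\dot x_8=-\phi(x_8)$. Letting $u_0\to\infty$, we obtain
$$T_{\rm sw}(0)\ge\int_{1/\sqrt8}^\infty\frac{dz}{\phi(z)}+\int_0^{\sqrt8}\frac{dz}{\phi(z)}=\frac32\arctan2\approx1.66 .$$
For all sufficiently small $\theta$, a single switch can thus make the algorithm more than 40% slower than its worst case on either graph.

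## 5. CONCLUSION

This paper compares the true settling times of fixed-time ZGS algorithms on fixed and switching undirected networks. For the two-power protocol with identity Hessians, the worst ratio has order $1+\mu\ln N/\ln(2/\varepsilon)$, and two isomorphic graphs of maximum degree three suffice to produce the logarithmic growth. Every continuous, odd, strictly increasing element-wise coupling with the fixed-time property suffers at least a logarithmic loss. We have not determined whether the dependence of Theorem 1 on the dimension and the condition number is sharp, or whether its dwell-time refinement holds for non-quadratic costs.
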